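# EMPIRICAL BAYES TESTS FOR A RESTRICTED NORMAL MEAN: COMPLETENESS AND THE RATE 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta and Li showed that the optimal regret of monotone empirical Bayes tests for a normal mean under linear loss has order $(\ln n)^{3/2}/n$. We ask for which parameter sets the logarithm can be removed. The mean lies in a known closed set $\Theta$, and the priors satisfy the moment, critical point and slope conditions of Gupta and Li. We prove that the minimax regret has order $1/n$ if and only if the family $\{N(\theta,1):\theta\in\Theta\}$ is incomplete, in the sense that zero has a nontrivial unbiased estimator with variance $O(1+|\theta|)$. For $\Theta=\{\pm a\sqrt j: j\ge1\}$ the order is $1/n$ when $a\ge2\sqrt\pi$ and $(\ln n)^{3/2}/n$ when $a<2\sqrt\pi$. We also find the exact order for every compact $\Theta$. All these rates are attained by monotone tests which use $\Theta$ and the bound on the critical point.

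*AMS subject classification:* Primary 62C12; secondary 62C20, 41A17.

*Keywords and phrases:* Empirical Bayes, regret, completeness, exponential sums, minimax.

## 1. Introduction.

Suppose that $X$ is $N(\theta,1)$ and that $\theta$ is drawn from an unknown prior $G$ on a known closed set $\Theta\subset\mathbb R$. We test $H_0:\theta\le0$ against $H_1:\theta>0$. A wrong decision costs $|\theta|$ and a correct one costs nothing. An empirical Bayes test $\delta_n$ may use independent past observations $X_1,\dots,X_n$ from the marginal distribution of $X$. Its regret is $R(G,\delta_n)-R(G,\delta_G)$, the excess of its Bayes risk over that of the Bayes test $\delta_G$.

This formulation is due to Robbins (1956). Rates for continuous exponential families were obtained by Johns and Van Ryzin (1972) and, for monotone tests, by Van Houwelingen (1976). For the normal mean, Liang (2000) and Pensky (2003) gave tests with regret $O((\ln n)^{3/2}/n)$, and Gupta and Li (2001) proved that this rate is optimal when $\Theta=\mathbb R$. Chen, Lei, Sudijono, Sun and Xie (2025) treat compound and heteroscedastic versions up to logarithmic factors. For estimation under squared error, Polyanskiy and Wu (2021) showed that $1/n$ is unattainable when $\Theta$ is an interval, and Chen and Wu (2026) matched their bound for bounded intervals. At the other extreme, Zhang and Volgushev (2026) obtain parametric rates for the posterior mean at finitely supported priors.

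In their Remark 4.2, Gupta and Li express the belief that $1/n$ cannot be reached in continuous exponential families. Yet it can be reached when $\Theta$ is finite, so the obstacle must depend on the parameter set. Their lower bound uses a rapidly oscillating prior density, and it says nothing about, for instance, the integer mean of Hammersley (1950). Which property of $\Theta$ excludes the rate $1/n$? We have not found this question in the literature.

For the priors of Gupta and Li, the answer is completeness. A single nontrivial unbiased estimator of zero, with variance $O(1+|\theta|)$, can be converted into a monotone test with regret $O(1/n)$. If there is no such estimator, $n$ times the minimax regret tends to infinity. The conversion rests on an inequality for exponential sums whose constant does not depend on the number or spacing of the exponents. No regularity of $\Theta$ is therefore needed.

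Section 2 fixes the notation. Section 3 constructs the tests and obtains the rate $1/n$ for incomplete families (Theorem 3.1). Section 4 gives the converse (Theorem 4.1), a sharp density threshold between the rates $1/n$ and $(\ln n)^{3/2}/n$ (Theorem 4.2), and the rate for compact sets (Theorem 4.3). The proofs occupy Section 5.

## 2. Preliminary.

Let $\varphi$ be the standard normal density. Write
$$E_\theta g=\int g(y)\varphi(y-\theta)\,dy,\qquad m_x(\theta)=\theta\varphi(x-\theta),\qquad w_G(x)=-\int m_x\,dG .$$
If $G$ gives mass to both open half-lines, $w_G/\varphi$ is strictly decreasing and has one zero, the critical point $c_G$. The Bayes test is $\delta_G(x)=I[x\ge c_G]$, and every test satisfies
$$R(G,\delta_n)-R(G,\delta_G)=E\int|\delta_n(x)-\delta_G(x)|\,|w_G(x)|\,dx. \tag{2.1}$$
A monotone empirical Bayes test (MEBT) has the form $I[x\ge c_n]$, with $c_n$ computed from the past data.

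Fix positive numbers $\mu_0,b,L$. The class of Gupta and Li, restricted to $\Theta$, is
$$\mathcal G=\Big\{G:\ G(\Theta)=1,\ \int|\theta|\,dG<\mu_0,\ |c_G|<b,\ \int\theta^2\varphi(c_G-\theta)\,dG>L\Big\}.$$
We assume throughout that $\mathcal G$ is nonempty, and we fix points $\theta_-<0<\theta_+$ of $\Theta$. Put
$$R_n=\inf_{\delta_n}\sup_{G\in\mathcal G}\,[R(G,\delta_n)-R(G,\delta_G)],\qquad n\ge3,$$
where the infimum is over all tests, monotone or not. The letters $l$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $l\le a_n/b_n\le C$ for large $n$.

**Lemma 2.1.** *Uniformly in $G\in\mathcal G$ and $|x|\le b$, we have $l|x-c_G|\le|w_G(x)|\le C|x-c_G|$.*

For a real statistic $g$ define
$$\|g\|^2=\sup_{\theta\in\Theta}\frac{E_\theta g^2}{1+|\theta|}.$$
The weight matches the moment condition in $\mathcal G$: the second moment of $g(X)$ under any $G\in\mathcal G$ is at most $(1+\mu_0)\|g\|^2$. Call $g$ a *null statistic* if $0<\|g\|<\infty$ and $E_\theta g=0$ for all $\theta\in\Theta$. Call $\Theta$ *complete* if it has no null statistic.

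By the Cauchy–Schwarz inequality, for $z=s+it$ and $\theta\in\Theta$,
$$|E_zg|\le\|g\|\,(1+|\theta|)^{1/2}\exp\{t^2/2+(s-\theta)^2/2\}. \tag{2.2}$$
Thus $E_zg$ is entire in $z$ when $\|g\|<\infty$, and every set with a finite limit point is complete.

## 3. A class of MEBT's.

Suppose that for each $x\in[-b,b]$ we have a statistic $V_x$ whose mean is close to $w_G(x)$. Take three disjoint blocks of $\lfloor n/3\rfloor$ past observations. Let $W_n(x)$ be the median of the three block averages of $V_x(X_i)$. With $h=2b/n$ and $x_j=-b+jh$, define
$$c_n=-b+h\sum_{j=1}^nI[W_n(x_j)>0],\qquad \delta_n(x)=I[x\ge c_n]. \tag{3.1}$$
This is a discrete form of the rule (3.2) of Gupta and Li. Taking a median is a standard device, which here lets us work with second moments only.

**Lemma 3.1.** *Let $v\ge1$. Suppose that $\|V_x\|^2\le v$ and $|E_\theta V_x+m_x(\theta)|^2\le v/n$ for all $|x|\le b$ and $\theta\in\Theta$. Then the test (3.1) has regret at most $Cv/n$ on $\mathcal G$, where $C$ does not depend on $v$.*

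The next inequality is our main tool. It bounds the value and the slope of an exponential sum at a point by an integral against any function orthogonal to its terms.

**Lemma 3.2.** *Let $\Lambda\subset\mathbb R$ be finite and let $\lambda\ne\lambda'$ belong to $\Lambda$. Let $q$ be a real function such that $\int q(y)e^{\theta y}dy$ converges absolutely and vanishes for each $\theta\in\Lambda$. Put*
$$A_\theta(x)=\int_x^\infty q(y)e^{\theta(y-x)}\,dy .$$
*Then for every $x$ and every real linear combination $D$ of the functions $e^{\theta y}$, $\theta\in\Lambda$,*
$$2\,|A_\lambda(x)|\,|D(x)|\le\int|Dq|. \tag{3.2}$$
*If $D(x)=0$, then also*
$$2\,\Big|\frac{A_\lambda(x)-A_{\lambda'}(x)}{\lambda-\lambda'}\Big|\,|D'(x)|\le\int|Dq|. \tag{3.3}$$

**Theorem 3.1.** *If $\Theta$ is incomplete, there are statistics $V_x$ with $\sup_{|x|\le b}\|V_x\|<\infty$ and $E_\theta V_x=-m_x(\theta)$ for all $\theta\in\Theta$. The corresponding MEBT (3.1) has regret at most $C/n$ on $\mathcal G$.*

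**Remark 3.1.** For infinite $\Theta$ the proof obtains $V_x$ by duality, as a bounded function times a null statistic. For a lattice $\Theta=a\mathbb Z$, where $\sin(\pi y/a)$ is a null statistic, there is also an explicit choice:
$$V_x(y)=-\frac a{2\pi}\sum_{j\in\mathbb Z}m_x(aj)\int_{-\pi/a}^{\pi/a}e^{t^2/2+it(aj-y)}\,dt .$$

**Remark 3.2.** The principle that a non-dense span of exponentials contains only smooth functions goes back to Clarkson and Erdős (1943). Borwein and Erdélyi (1995) related density to unbounded Bernstein inequalities for Markov systems, in the uniform norm on a compact interval. Our proof of Lemma 3.2 counts sign changes in the manner of the Markov–Stieltjes inequalities; see Karlin and Studden (1966). What we need from the lemma is that it holds on the whole line, with $|q|$ itself as the weight.

## 4. Optimal rate.

Our lower bounds come from a converse to Lemma 3.1: a small minimax regret produces a nearly unbiased estimator with small variance.

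**Lemma 4.1.** *Let $c$ be the critical point of some $G_0\in\mathcal G$. There are statistics $g_n$ such that*
$$\|g_n\|^2\le CnR_n,\qquad |E_\theta g_n-m_c(\theta)|\le C(1+|\theta|)\sqrt{R_n}\quad(\theta\in\Theta).$$

The lemma combines the two-point method of Donoho and Liu (1991) with convex duality, as Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) do for linear functionals. The link between the parametric rate and unbiased estimability is familiar from van der Vaart (1991). The additional step here is to show that unbiased estimability of $w_G$ is equivalent to incompleteness.

**Theorem 4.1.** *For every $\Theta$ we have $l/n\le R_n\le C(\ln n)^{3/2}/n$. If $\Theta$ is incomplete, then $R_n\asymp1/n$. If $\Theta$ is complete, then $nR_n\to\infty$.*

The general upper bound is that of Gupta and Li. Both ends of this range occur for discrete sets, on the two sides of a single threshold.

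**Theorem 4.2.** (a) *Let $\Theta$ be finite, or let the distinct nonzero values of $|\theta|$, $\theta\in\Theta$, form an increasing sequence $\theta_j$ with $\liminf\theta_j^2/j>4\pi$. Then $R_n\asymp1/n$.*

(b) *Let $\Theta$ contain a sequence $0<\theta_1<\theta_2<\cdots$ with*
$$\theta_{j+1}/\theta_j\to1,\qquad \inf_j(\theta_{j+1}^2-\theta_j^2)>0,\qquad \limsup\theta_j^2/j<4\pi .$$
*Then $R_n\asymp(\ln n)^{3/2}/n$.*

**Corollary 4.1.** *Let $\Theta=\{\pm a\sqrt j:j\ge1\}$ with $a>0$. Then $R_n\asymp1/n$ if $a\ge2\sqrt\pi$, and $R_n\asymp(\ln n)^{3/2}/n$ if $a<2\sqrt\pi$.*

This set consists of the possible means of a $z$-statistic when the standardized effect is $\pm a$ and the sample size is unreported.

Now let $\Theta$ be compact and infinite. Let $t_k$ be the least value of $\max_\Theta|Q|$ over monic polynomials $Q$ of degree $k$, and put
$$k_n=\max\{k\ge0:\ t_k^2/k!\ge1/n\}.$$

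**Theorem 4.3.** *If $\Theta$ is compact and infinite, then $R_n\asymp k_n^{3/2}/n$.*

**Remark 4.1.** Theorem 4.2(b) contains the lower bound of Gupta and Li as the case $\Theta=\mathbb R$. Its hypothesis concerns only one tail of $\Theta$. Hence neither discreteness nor an indifference zone around zero is enough to remove the logarithm.

**Remark 4.2.** For a compact interval of length $d$ we have $t_k=2(d/4)^k$ for $k\ge1$, so $R_n\asymp(\ln n/\ln\ln n)^{3/2}/n$.

For $\Theta=\{0\}\cup\{\pm e^{-j^p}:j\ge1\}$ with $p>0$, we have $\ln(1/t_k)\asymp k^{p+1}$. To bound $t_k$ from above, put zeros at $\pm e^{-j^p}$ for $j\le k/4$ and the remaining zeros at $0$. To bound it from below, use the fact that the divided difference of $Q$ at the $k+1$ largest points equals $1$. Thus $R_n\asymp(\ln n)^{3/(2p+2)}/n$, and every power of $\ln n$ between $0$ and $3/2$ occurs.

**Remark 4.3.** All the upper bounds are attained by tests of the form (3.1). Unlike the test of Gupta and Li, these use $b$, and they may use $\Theta$. We do not determine the exact order for every unbounded complete set.

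## 5. Proofs.

**5.1. Proof of Lemma 2.1.** Let $\psi(x)=-w_G(x)/\varphi(x)$. Then $\psi'(x)=\int\theta^2e^{\theta x-\theta^2/2}dG\le C$ on $[-3b,3b]$, and $\psi'(c_G)>L$. By the Cauchy–Schwarz inequality, $\psi'(x)\psi'(2c_G-x)\ge\psi'(c_G)^2$. Hence $l\le\psi'\le C$ on $[-b,b]$. Since $\psi(c_G)=0$, the lemma follows.

**5.2. Proof of Lemma 3.1.** Put $\epsilon=\sqrt{v/n}$ and $d_j=|x_j-c_G|$. Each block average estimates $w_G(x_j)$ with mean squared error at most $C\epsilon^2$.

Call $j$ wrong if $I[W_n(x_j)>0]\ne I[x_j<c_G]$. If $j$ is wrong, at least two block averages miss $w_G(x_j)$ by at least $|w_G(x_j)|\ge ld_j$. By Chebyshev's inequality and independence, this has probability at most $C\min(1,\epsilon^4/d_j^4)$.

Let $J$ be the number of wrong indices. Then $|c_n-c_G|\le h(J+1)$. The distances from $J$ distinct grid points to $c_G$ sum to at least $h(J^2-1)/4$. Since $h\le2b\epsilon$,
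$$E(c_n-c_G)^2\le4h^2+Ch\sum_jd_j\min(1,\epsilon^4/d_j^4)\le C\epsilon^2 .$$
By (2.1) and Lemma 2.1, the regret is at most $CE(c_n-c_G)^2$.

**5.3. Proof of Lemma 3.2.**

*Step 1: A general inequality.* Let $\mathcal F$ be an $N$-dimensional space of real analytic functions on $\mathbb R$ which contains the constants. Suppose that for each nonconstant $F\in\mathcal F$ the derivative $F'$ has at most $N-2$ zeros, counted with multiplicity. Let $\kappa$ be a function such that $\int F\kappa$ converges absolutely and vanishes for every $F\in\mathcal F$. We claim that
$$2\,|F(x)|\,\Big|\int_x^\infty\kappa\Big|\le\int|F\kappa|\qquad(F\in\mathcal F). \tag{5.1}$$

Take a weight $\omega>|\kappa|$ with $\mathcal F\subset L^1(\omega)$. Let $F_0$ minimize $\int|F|\omega$ subject to $F(x)=1$, and call the minimum $a$. It suffices to prove $2|\int_x^\infty\kappa|\le a$, since we may then let $\omega$ decrease to $|\kappa|$.

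By Rolle's theorem $F_0$ has at most $N-1$ zeros. Let $s=\operatorname{sgn}F_0$, and let $p\le N-1$ be its number of sign changes. Varying $F_0$ in the direction $F-F(x)F_0$ gives $\int Fs\omega=aF(x)$ for all $F\in\mathcal F$. Write $\Delta_x$ for the unit mass at $x$. Both measures
$$\sigma_\pm=(s\omega\pm\kappa)\,dy-a\Delta_x$$
then annihilate $\mathcal F$, and their densities have the sign $s$.

Let $\sigma$ be either of them and put $S(y)=\sigma((y,\infty))$. Since $\sigma(\mathbb R)=0$, we have $S(\pm\infty)=0$, and Fubini's theorem gives
$$\int F'S=0\qquad(F\in\mathcal F). \tag{5.2}$$
Fubini's theorem applies because $F$ is monotone near $\pm\infty$, so that its variation between $0$ and $y$ is at most $|F(y)|$ plus a constant. The function $S$ is continuous except at $x$, where $S(x-)=S(x)-a$.

We show that $0\le S(x)\le a$. Suppose not. Then $S(x-)$ and $S(x)$ have the same strict sign. The sign changes of $s$ and the point $x$ divide the line into $p$ bounded intervals and two half-lines, and $S$ is strictly monotone on each. It has no zero on the half-lines, so it changes sign at most $p$ times.

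Near $+\infty$ the sign of $S$ is $s$, and near $-\infty$ it is $-s$. The number $p'$ of sign changes of $S$ therefore has the parity of $p+1$. Hence $p'\le p-1\le N-2$, which is already impossible if $N=1$.

If $N\ge2$, the derivatives $F'$ form a space of dimension $N-1$. Choose a nonzero $F'$ which vanishes at the $p'$ sign changes of $S$ and at $N-2-p'$ further points beyond a large number $M$. These zeros are simple and there are no others, so we may arrange that $F'S\ge0$ on $(-\infty,M)$. Normalize $F'$ and let $M\to\infty$ along a subsequence. The limit is a nonzero $F'$ with $F'S\ge0$ everywhere. Both factors have finitely many zeros, so this contradicts (5.2).

Thus $\sigma_+((x,\infty))$ and $\sigma_-((x,\infty))$ both lie in $[0,a]$. Their difference is $2\int_x^\infty\kappa$, and (5.1) follows.

*Step 2: Exponential sums.* Recall that a nonzero real exponential sum with $r$ terms has at most $r-1$ real zeros, counted with multiplicity. For (3.2), apply (5.1) to the functions $F(y)=D(y)e^{-\lambda(y-x)}$, with $\kappa(y)=q(y)e^{\lambda(y-x)}$.

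For (3.3), let $r=|\Lambda|$ and
$$U(y)=\frac{e^{\lambda(y-x)}-e^{\lambda'(y-x)}}{\lambda-\lambda'} .$$
The only zero of $U$ is $x$, and $U'(x)=1$. Take $\mathcal F=\{D/U:D(x)=0\}$ and $\kappa=qU$. This space has dimension $r-1$ and contains the constants. For $F=D/U$ we have $F(x)=D'(x)$ and
$$\big(e^{-(\lambda+\lambda')y}U^2F'\big)'=e^{-(\lambda+\lambda')y}\,U\,\big[D''-(\lambda+\lambda')D'+\lambda\lambda'D\big].$$
If $F$ is not constant, the bracket is a nonzero exponential sum with at most $r-2$ terms. The right side then has at most $r-2$ zeros. So $U^2F'$ has at most $r-1$ zeros, and $F'$ has at most $r-3$. Now (5.1) gives (3.3).

**5.4. Proof of Theorem 3.1.** We need a bound for translates. Its mirror image, for statistics supported on left half-lines, follows by reflection.

**Lemma 5.1.** *For $s\in\mathbb R$ and $t\ge0$, let $g_{s,t}(y)=I[y>s]\,g(y+t)\varphi(y+t)/\varphi(y)$. Then $\|g_{s,t}\|\le C_se^{-t^2/8}\|g\|$.*

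*Proof.* The substitution $u=y+t$ gives
$$E_\theta g_{s,t}^2=\int_{s+t}^\infty g^2(u)\varphi(u-\theta)e^{t^2/2-t(u+\theta)}du\le e^{-t^2/2-t(s+\theta)}E_\theta g^2 .$$
This settles $\theta\ge\theta_-$. For $\theta<\theta_-$ and $y>s$, the ratio $\varphi(y-\theta)/\varphi(y-\theta_-)$ is at most its value at $y=s$, which is bounded in $\theta$. So this case reduces to $\theta=\theta_-$. $\square$

If $\Theta$ is finite, the densities $\varphi(\cdot-\theta)$ are linearly independent. There are then bounded statistics $e_\theta$ with $E_{\theta'}e_\theta=I[\theta'=\theta]$ on $\Theta$, and we take $V_x=-\sum_\theta m_x(\theta)e_\theta$. Assume from now on that $\Theta$ is infinite. Being incomplete, it is unbounded.

*Step 1: For each $x$ there is a null statistic $g$ such that, with $q=g\varphi$, the function $\theta\mapsto A_\theta(x)$ is not constant on $\Theta$.*

Start with any null statistic $g$. For $\theta\in\Theta$ we have $\int qe^{\theta y}dy=e^{\theta^2/2}E_\theta g=0$, so
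$$A_\theta(x)=\int_x^\infty qe^{\theta(y-x)}dy=-\int_{-\infty}^xqe^{\theta(y-x)}dy .$$
By dominated convergence, $A_\theta(x)\to0$ as $|\theta|\to\infty$ in $\Theta$. If $A_\theta(x)$ is constant on $\Theta$, it is therefore zero. In that case both $qI_{(x,\infty)}$ and $qI_{(-\infty,x)}$ are orthogonal to every $e^{\theta y}$, $\theta\in\Theta$. One of them is nonzero, and by symmetry we may suppose it is the first.

Since $A_\theta'=-q-\theta A_\theta$ almost everywhere, the identity $A_{\theta_+}=A_{\theta_-}$ on $(x,\infty)$ would force $q=0$ there. So $A_{\theta_+}(x+t)\ne A_{\theta_-}(x+t)$ for some $t>0$. The function $g_{x-t,t}\varphi$ is the translate of $qI_{(x,\infty)}$ to the left by $t$. By Lemma 5.1, $g_{x-t,t}$ is a null statistic, and it has the required property.

*Step 2: The estimators.* Fix $x_0\in[-b,b]$. By Step 1 there are a null statistic $g$ and points $\lambda,\lambda'\in\Theta$ with $A_\lambda(x_0)\ne A_{\lambda'}(x_0)$ and $A_\lambda(x_0)\ne0$. By continuity, $|A_\lambda|$ and $|A_\lambda-A_{\lambda'}|$ are bounded below on a neighborhood of $x_0$.

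Let $x$ lie in this neighborhood, and let $D$ be any finite exponential sum with exponents in $\Theta$. Apply (3.2) to $D$, and (3.3) to $D(y)-D(x)e^{\lambda(y-x)}$. Together they give
$$|D'(x)|\le C\int|Dq|,$$
with $C$ independent of $D$ and $x$. By the Hahn–Banach theorem in $L^1(|q|\,dy)$, there is a function $\rho_x$ with $|\rho_x|\le C$ and $D'(x)=\int D\rho_xq$ for all such $D$.

Taking $D(y)=e^{\theta y-\theta^2/2}$ shows that $V_x=-\varphi(x)\rho_xg$ satisfies $E_\theta V_x=-m_x(\theta)$. Also $\|V_x\|\le C\|g\|$. Finitely many such neighborhoods cover $[-b,b]$, and Lemma 3.1 completes the proof.

**5.5. Proof of Lemma 4.1.** For a signed measure $\sigma$ write $|\sigma|_1=\int(1+|\theta|)\,d|\sigma|$ and $f_\sigma=\sigma*\varphi$. Put $f_0=f_{G_0}$.

*Step 1: Preparation.* Let $G$ be a prior on $\Theta$ with $|G-G_0|_1$ small. Then $w_G(x)$ and $\int\theta^2\varphi(x-\theta)\,dG$ are uniformly close on $[-b,b]$ to the same functions for $G_0$. Since $w_{G_0}$ changes sign at $c$, the point $c_G$ is close to $c$, and $G\in\mathcal G$.

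Fix a small $\eta\in(0,1/2]$. Let $\mathcal T$ be the set of finitely supported measures $\tau\ge0$ on $\Theta$ with $|\tau|_1\le\eta$. For $F\in L^2(1/f_0)$ put
$$[F]^2=\inf_{\tau\in\mathcal T}\int\frac{F^2}{f_0+f_\tau}.$$
The integral is jointly convex in $(F,\tau)$. Hence $[F]^2$ is convex, even and homogeneous of degree two, and $[\,\cdot\,]$ is a seminorm. Since $f_0(y)\ge l\varphi(|y|+C)$, we have $f_\sigma\in L^2(1/f_0)$ whenever $\sigma$ has finite support.

*Step 2: Two priors.* We show that every finitely supported signed measure $\sigma$ on $\Theta$ satisfies
$$\Big|\int m_c\,d\sigma\Big|\le C\sqrt{R_n}\,\big(|\sigma|_1+\sqrt n\,[f_\sigma]\big). \tag{5.3}$$
By homogeneity, assume that the last factor equals $\eta/2$. Choose $\tau\in\mathcal T$ with $\int f_\sigma^2/(f_0+f_\tau)\le\eta^2/n$. Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition. Choose a nonnegative multiple $\nu$ of $\Delta_{\theta_+}$ or of $\Delta_{\theta_-}$ such that $\int m_c\,d(\tau+\nu+\sigma^-)=0$. Then $|\nu|_1\le C\eta$, with $C$ independent of $\eta$.

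Define the priors
$$G_\pm=(G_0+\tau+\nu+\sigma^\pm)/z_\pm,$$
where $z_\pm$ are normalizing constants. If $\eta$ was chosen small enough, then $1\le z_\pm\le2$ and $G_\pm\in\mathcal G$. The critical point of $G_-$ is exactly $c$. Put $d=|c_{G_+}-c|$. By Lemma 2.1,
$$\Big|\int m_c\,d\sigma\Big|=z_+|w_{G_+}(c)|\le Cd .$$

The marginal densities satisfy $z_+f_+-z_-f_-=f_\sigma$. Hence
$$\int\frac{(f_+-f_-)^2}{f_-}\le\int\frac{f_\sigma^2}{f_-}\le\frac{2\eta^2}n .$$
The two laws of $(X_1,\dots,X_n)$ therefore have total variation distance at most $\frac12(e^{2\eta^2}-1)^{1/2}\le\frac12$.

On the middle third of the interval between the two critical points, the Bayes tests disagree and $|w_{G_\pm}|\ge ld$. By (2.1), the regrets of any test at $G_+$ and $G_-$ sum to at least $ld^2$. So $d\le C\sqrt{R_n}$, which proves (5.3).

*Step 3: Duality.* By (5.3) and the Hahn–Banach theorem, the functional $(\sigma,f_\sigma)\mapsto\int m_c\,d\sigma$ extends to a linear functional $\Lambda_1(\sigma)+\Lambda_2(F)$ on all pairs $(\sigma,F)$, with
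$$|\Lambda_1(\sigma)|\le C\sqrt{R_n}\,|\sigma|_1,\qquad |\Lambda_2(F)|\le C\sqrt{nR_n}\,[F].$$
Since $[F]^2\le\int F^2/f_0$, we have $\Lambda_2(F)=\int g_nF$ for some $g_n\in L^2(f_0)$. The choice $\sigma=\Delta_\theta$ gives the bound on the bias.

Finally take $\tau=\eta\Delta_\theta/(1+|\theta|)$ and $F=g_nf_\tau I_{[-M,M]}$. The bound on $\Lambda_2$ gives $\int_{-M}^Mg_n^2f_\tau\le CnR_n$. Letting $M\to\infty$ gives the bound on $\|g_n\|$.

**5.6. Proof of Theorem 4.1.**

*Step 1: The general bounds.* Lemma 4.1 at $\theta=\theta_+$ gives $0<m_c(\theta_+)\le C\sqrt{nR_n}$. Thus $R_n\ge l/n$.

For the upper bound we use the sinc kernel, as Liang (2000) and Gupta and Li do. For $T\ge1$ and $|x|\le b$ put
$$K_{x,T}(y)=\frac1{2\pi}\int_{-T}^T(x+it)e^{it(x-y)}dt .$$
By Parseval's identity, $\|K_{x,T}\|^2\le CT^3$. By Fourier inversion,
$$m_x(z)-E_zK_{x,T}=\frac1{2\pi}\int_{|t|>T}(x+it)e^{it(x-z)-t^2/2}dt. \tag{5.4}$$
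For real $z$ this is at most $Ce^{-T^2/2}$ in modulus. Apply Lemma 3.1 with $V_x=-K_{x,T}$ and $T=\sqrt{\ln n}$.

In view of Theorem 3.1, it remains to assume $\liminf nR_n<\infty$ and to produce a null statistic.

*Step 2: An unbiased estimator.* Let $c$ and $g_n$ be as in Lemma 4.1. Along a subsequence, $nR_n$ is bounded and $g_n$ converges weakly in $L^2(\varphi(y-\theta_+)dy)$ to some $g$. On this space $g\mapsto E_\theta g$ is continuous and linear. The map $g\mapsto E_\theta g^2$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. Hence $\|g\|<\infty$ and $E_\theta g=m_c(\theta)$ on $\Theta$. With $q=g\varphi$, this says that
$$\int Dq=\varphi(c)D'(c) \tag{5.5}$$
for every exponential sum $D$ with exponents in $\Theta$.

*Step 3: A null statistic.* Let $U(t)=(e^{\theta_+t}-e^{\theta_-t})/(\theta_+-\theta_-)$, and define
$$B_c(y)=\int_y^\infty q(u)U(u-y)\,du\quad(y>c),\qquad B_c(y)=-\int_{-\infty}^yq(u)U(u-y)\,du\quad(y<c).$$
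On $(c,\infty)$ we have $B_c/\varphi=\int_0^\infty g_{c,t}\,U(t)\,dt$, and the mirror formula holds on $(-\infty,c)$. By Lemma 5.1 and Minkowski's inequality, $\|B_c/\varphi\|<\infty$. The same bound holds with $|g|$ and $|U|$ in place of $g$ and $U$. So Fubini's theorem gives, for $\theta\in\Theta$,
$$\int B_c(y)e^{\theta y}dy=\int Dq,\qquad\text{where } D(u)=\int_c^uU(u-y)e^{\theta y}dy .$$
If $\theta\ne\theta_\pm$, then $D$ is an exponential sum with exponents $\theta,\theta_+,\theta_-$, and $D'(c)=0$. By (5.5), $E_\theta(B_c/\varphi)=0$ on $\Theta\setminus\{\theta_+,\theta_-\}$.

The function $B_c$ is continuous away from $c$. By (5.5), its jump at $c$ is $\int q(u)U(u-c)\,du=\varphi(c)\ne0$.

Adding a small mass at $\theta_+$ to $G_0$ and renormalizing keeps the prior in $\mathcal G$ and strictly lowers its critical point. The construction can therefore be made at three different points $c$. The three functions $B_c/\varphi$ are linearly independent, because their jumps are at different places. Some nontrivial combination of them has mean zero at $\theta_+$ and $\theta_-$ as well. This combination is a null statistic.

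**5.7. Proof of Theorem 4.2(a) and Corollary 4.1.** Put $F(z)=z\prod_j(1-z^4/\theta_j^4)$, where the product runs over the distinct nonzero values of $|\theta|$. For some $d>4\pi$ we have $\theta_j^2\ge dj$ for all but finitely many $j$. Also
$$\prod_{j\ge1}\Big(1+\frac{r^4}{d^2j^2}\Big)=\frac{\sinh(\pi r^2/d)}{\pi r^2/d}\le e^{\pi r^2/d}.$$
Hence $|F(z)|\le Ce^{\alpha|z|^2}$ for some $\alpha<1/4$.

Let $\chi(t)=\int F(\theta)e^{-\theta^2/4+it\theta}d\theta$. Moving the line of integration to $\operatorname{Im}\theta=t$ gives $|\chi(t)|\le Ce^{-(3/4-\alpha)t^2}$. Since $3/4-\alpha>1/2$, the statistic
$$g(y)=\frac1{2\pi}\int\chi(t)e^{t^2/2-ity}dt$$
is real and bounded. It satisfies $E_\theta g=F(\theta)e^{-\theta^2/4}$, so it is a null statistic. Part (a) now follows from Theorem 4.1.

For $a\ne2\sqrt\pi$ the corollary follows from parts (a) and (b). For $a=2\sqrt\pi$, the Gaussian integral $E_\theta e^{iX^2/2}=(1-i)^{-1/2}e^{(i-1)\theta^2/4}$ gives
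$$E_\theta\sin(X^2/2-\pi/8)=2^{-1/4}e^{-\theta^2/4}\sin(\theta^2/4).$$
This vanishes when $\theta^2=4\pi j$, so $\Theta$ is again incomplete.

**5.8. Proof of Theorem 4.2(b).**

*Step 1: Reduction to an entire function.* This step is valid for every $\Theta$. With $c$ and $g_n$ from Lemma 4.1, define
$$H_n(z)=\frac{E_zg_n-m_c(z)}{\sqrt{nR_n}} .$$
By (2.2), Lemma 4.1 and the bound $nR_n\ge l$,
$$|H_n(z)|\le Ce^{|z|^2}\quad(z\in\mathbb C),\qquad |H_n(\theta)|\le C(1+|\theta|)n^{-1/2}\quad(\theta\in\Theta). \tag{5.6}$$

**Lemma 5.2.** *If $|H_n(z)|\le C$ for $|z|\le r_n$, then $nR_n\ge lr_n^3$.*

*Proof.* We have $E_{it}g_n=e^{t^2/2}\int g_n\varphi e^{ity}dy$ and $|m_c(it)|=\varphi(c)|t|e^{t^2/2}$. So for $|t|\le r_n$,
$$\varphi(c)|t|\le\Big|\int g_n\varphi e^{ity}dy\Big|+C\sqrt{nR_n}\,e^{-t^2/2}.$$
Square and integrate over $|t|\le r_n$. The result follows from Parseval's identity, since $\int g_n^2\varphi^2\le CE_{\theta_+}g_n^2\le CnR_n$. $\square$

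We verify the hypothesis of this lemma with $r_n\asymp\sqrt{\ln n}$. The argument is a quantitative form of Carlson's theorem (Boas (1954), Chapter 9), which is the source of the constant $4\pi$.

*Step 2: Creating exact zeros.* Put $u_j=\theta_j^2$. Choose $\eta>0$ and $d<4\pi$ such that $u_{j+1}-u_j\ge\eta$ for all $j$ and $u_j\le dj$ for large $j$. Fix $\alpha$ with $1/4<\alpha<\pi/d$. For $\operatorname{Re}\zeta\ge0$ let
$$\Psi(\zeta)=e^{\zeta/4}H_n(\sqrt\zeta),$$
with the principal square root. Since $\theta_{j+1}/\theta_j\to1$, the distance from $s$ to $\Theta$ is $o(s)$ as $s\to+\infty$. Apply (2.2) with $\theta$ the point of $\Theta$ nearest to $s=\operatorname{Re}\sqrt\zeta$. As $(s^2-t^2)/4+t^2/2=|\zeta|/4$, this gives $|\Psi(\zeta)|\le Ce^{\alpha|\zeta|}$.

Let $M=(\ln n)/(4+8/\eta)$ and $N=\lfloor M/(2d)\rfloor$. For large $n$ we have $u_N\le M/2$, and (5.6) gives $|\Psi(u_j)|\le Cn^{-1/2}e^M$ for $j\le N$. Let $P$ be the Lagrange polynomial of $\Psi$ at $u_1,\dots,u_N$. For $|\zeta|\le M$,
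$$|P(\zeta)|\le Cn^{-1/2}e^M\sum_{j=1}^N\frac{(2M/\eta)^{N-1}}{(j-1)!\,(N-j)!}\le Cn^{-1/2}e^{M+4M/\eta}=Ce^{-M}.$$

*Step 3: The maximum principle.* On the half-disc $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le M\}$ put
$$\Gamma(\zeta)=\frac{2\alpha}\pi\,\zeta\log\frac{e^\pi M}\zeta,\qquad B(\zeta)=\prod_{j=1}^N\frac{u_j-\zeta}{u_j+\zeta}\cdot\frac{M^2+u_j\zeta}{M^2-u_j\zeta}.$$
Since $\pi\cos\vartheta+\vartheta\sin\vartheta\ge\pi/2$ for $|\vartheta|\le\pi/2$, we have $\operatorname{Re}\Gamma(\zeta)\ge\alpha|\zeta|$ there. Also $|B|=1$ on the boundary, and $\Psi-P$ vanishes at the zeros of $B$. The maximum principle applied to $(\Psi-P)e^{-\Gamma}/B$ gives
$$|\Psi-P|\le C|B|e^{\operatorname{Re}\Gamma}. \tag{5.7}$$

Fix a small $\beta>0$ and put $\rho=\beta M$. Let $|\zeta|\le\rho$ and $\xi=\operatorname{Re}\zeta\ge0$. The following estimates hold for large $n$, with constants that do not depend on $\beta$. First,
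$$\operatorname{Re}\Gamma(\zeta)\le\frac{2\alpha}\pi\,\xi\ln\frac1\beta+C\rho .$$
In $B$, the second fractions have product at most $e^{C\rho}$ in modulus, and each first fraction has modulus at most $1$. For $\rho/\eta+1\le j\le N$ we have $\rho\le u_j\le dj$, and so
$$\ln\Big|\frac{u_j-\zeta}{u_j+\zeta}\Big|=\frac12\ln\Big(1-\frac{4u_j\xi}{|u_j+\zeta|^2}\Big)\le-\frac{2\xi u_j}{(u_j+\rho)^2}\le-2\xi\Big(\frac1{dj}-\frac{2\rho}{d^2j^2}\Big).$$
The last step uses that $u/(u+\rho)^2$ decreases for $u\ge\rho$. Summing over $j$ gives $\ln|B(\zeta)|\le-(2/d)\,\xi\ln(1/\beta)+C\rho$. With $\gamma=2/d-2\alpha/\pi>0$, (5.7) yields
$$|\Psi(\zeta)|\le Ce^{-M}+C\exp\{C\rho-\gamma\xi\ln(1/\beta)\}. \tag{5.8}$$

*Step 4: Return to the origin.* Let $r=\sqrt\rho/2$, so that $M=4r^2/\beta$. If $|z-r|\le r/4$, then $|z^2|\le\rho$ and $\operatorname{Re}z^2\ge r^2/2$. For $\beta$ small enough, (5.8) gives
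$$|H_n(z)|\le|\Psi(z^2)|\le Ce^{-289r^2}\qquad(|z-r|\le r/4).$$
On $|z-r|\le16r$, (5.6) gives $|H_n(z)|\le Ce^{289r^2}$. By Hadamard's three circles theorem, $|H_n|\le C$ on the disc $|z-r|\le2r$, which contains the disc $|z|\le r$. Since $r\asymp\sqrt{\ln n}$, Lemma 5.2 proves the lower bound. The upper bound is in Theorem 4.1.

**5.9. Proof of Theorem 4.3.** Let $\Theta\subset[-A,A]$. Since $0<t_k\le A^k$, the number $k_n$ is finite and tends to infinity.

Let $Q$ be monic of degree $k\ge4A^2$, with all its zeros in $[-A,A]$. Let $F$ be entire with $|F(z)|\le Me^{|z|^2}$, and let $P$ be the polynomial of degree less than $k$ which interpolates $F$ at the zeros of $Q$, with multiplicity. Hermite's remainder formula on the circle of radius $\sqrt k$ gives
$$|F(z)-P(z)|\le2M(2e/\sqrt k)^k\,|Q(z)|\qquad(|z|\le\sqrt k/2). \tag{5.9}$$

*Step 1: The upper bound.* Take $k=k_n+1$, so that $t_k^2<k!/n$. Let $Q$ attain $t_k$. We may assume that its zeros lie in $[-A,A]$, since moving a zero to the nearest point of that interval does not increase $|Q|$ on $\Theta$.

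Put $T=4\sqrt k$ and $F(z)=m_x(z)-E_zK_{x,T}$. By (5.4) and $|tz|\le t^2/4+|z|^2$, we may take $M=Ce^{-4k}$. Then (5.9) gives
$$|F-P|\le Cn^{-1/2}\ \text{ on }\Theta,\qquad |P(z)|\le3M(2e)^k\ \text{ for }|z|\le\sqrt k/2 .$$
By Cauchy's estimates, the coefficients of $P$, which are real, satisfy $|p_j|\le3M(2e)^k(2/\sqrt k)^j$.

Let $Z,Z'$ be independent standard normal variables. The Hermite polynomial $\mathrm{He}_j(y)=E(y+iZ)^j$ satisfies $E_\theta\mathrm{He}_j=\theta^j$. For $j<k$ and $|\theta|\le A$,
$$E_\theta\mathrm{He}_j^2\le E|\theta+Z'+iZ|^{2j}\le(A+\sqrt{2k})^{2j}\le(4k)^j .$$
Hence $\|\sum_jp_j\mathrm{He}_j\|\le3M(8e)^k\le C$. The statistic
$$V_x=-K_{x,T}-\sum_{j<k}p_j\mathrm{He}_j$$
therefore has $\|V_x\|^2\le Ck^{3/2}$, and $|E_\theta V_x+m_x(\theta)|\le Cn^{-1/2}$ on $\Theta$. Lemma 3.1 gives $R_n\le Ck_n^{3/2}/n$.

*Step 2: The lower bound.* Now take $k=k_n$, so that $t_k^2\ge k!/n$. Choose $\lambda_0,\dots,\lambda_k\in\Theta$ to maximize $\prod_{i<j}|\lambda_i-\lambda_j|$. For each $j$,
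$$\prod_{i\ne j}|\lambda_j-\lambda_i|=\max_{\theta\in\Theta}\prod_{i\ne j}|\theta-\lambda_i|\ge t_k .$$
Let $P$ interpolate $H_n$ at these points. Put $r=\sqrt k/12$, which exceeds $A$ for large $n$. For $|z|\le r$, Lagrange's formula and (5.6) give
$$|P(z)|\le C(k+1)\frac{(2r)^k}{\sqrt n\,t_k}\le C(k+1)(\sqrt e/6)^k\le C .$$
By (5.9) with $k+1$ nodes, $|H_n(z)-P(z)|\le C(e/3)^{k+1}\le C$ on the same disc. Lemma 5.2 now gives $nR_n\ge lk_n^{3/2}$.

## References.

[1] Boas, R. P. (1954). *Entire Functions.* Academic Press, New York.

[2] Borwein, P. and Erdélyi, T. (1995). Dense Markov spaces and unbounded Bernstein inequalities. *J. Approx. Theory* **81**, 66-77.

[3] Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

[4] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

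[5] Clarkson, J. A. and Erdős, P. (1943). Approximation by polynomials. *Duke Math. J.* **10**, 5-11.

[6] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633-667.

[7] Gupta, S. S. and Li, J. (2001). Optimal rate of convergence of monotone empirical Bayes tests for a normal mean. Technical Report 01-04, Department of Statistics, Purdue University.

[8] Hammersley, J. M. (1950). On estimating restricted parameters. *J. Roy. Statist. Soc. B* **12**, 192-240.

[9] Johns, M. V., Jr. and Van Ryzin, J. (1972). Convergence rates for empirical Bayes two-action problems II. Continuous case. *Ann. Math. Statist.* **43**, 934-947.

[10] Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278-2300.

[11] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York.

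[12] Liang, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28**, 648-655.

[13] Pensky, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111**, 181-196.

[14] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[16] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157-163.

[17] van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178-204.

[18] Van Houwelingen, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4**, 981-989.

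[19] Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
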